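\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sl}{\mathbb{S}^{\ell}}
\newcommand{\eps}{\varepsilon}

\title{The exact relationship between subgradients and limiting derivatives
of convex matrix-valued functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Clarke subdifferential of a matrix-valued function that is convex in the L\"owner order is known to be a subset, in
general a proper one, of its subdifferential in the sense of convex analysis. For any number of variables and any matrix
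size we determine exactly which pairs of sets occur as these two subdifferentials. We also turn the inclusion into an
equality: on any ball the function has a convex extension to one more variable, smooth off the original space, whose
limiting derivatives fill the entire subdifferential at every point. In particular, subgradients are precisely the limits
of derivatives of smooth convex approximations. Such approximations can be far more expensive than in the real-valued
case: for a piecewise linear function with values in $3 \times 3$ matrices, accuracy $\eps$ forces the Lipschitz constant
of the derivative to be at least $\exp(c/\sqrt{\eps})$.
\end{abstract}

\section{Introduction}

Matrix-valued functions that are convex in the L\"owner order serve as constraints in nonlinear semidefinite programming,
and their subgradients are the natural means of linearising such constraints. For a real-valued convex function,
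subgradients can be recovered from derivatives in two classical ways. One can take convex combinations of limits of
gradients of the function itself \cite{Rockafellar,Clarke}, or limits of gradients of its smooth convex approximations
\cite{Attouch,BurkeHoheisel}.

The matrix-valued case was studied by Dolgopolik \cite{Dolgopolik}. He proved that the subdifferential $\partial F(x)$ of
a function of one variable is the order interval between its one-sided derivatives \cite[Thm.~4]{Dolgopolik}, and that
for functions of several variables
\begin{equation} \label{eq:Inclusion}
  \emptyset \ne \partial_{Cl} F(x) \subseteq \partial F(x),
\end{equation}
where $\partial_{Cl}$ is the Clarke subdifferential \cite[Thm.~6]{Dolgopolik}. He also showed that the inclusion can be
strict. For maps that are convex with respect to a closed pointed cone, \eqref{eq:Inclusion} goes back to Luc, Tan, and
Tinh \cite{LucTanTinh}, who also related the subdifferential to directional derivatives and scalarisations. These results
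leave two questions open. How exactly are the two sets in \eqref{eq:Inclusion} related? Can the subgradients missed by
the Clarke subdifferential be obtained from derivatives at all?

Our purpose is to answer both questions in all dimensions. We give three conditions that are necessary and sufficient for
a pair of sets to have the form $(\partial_{Cl} F(x), \partial F(x))$ (Theorem~\ref{thrm:Pairs}). This characterisation
contains both theorems of Dolgopolik, gives the best possible form of \eqref{eq:Inclusion}, and identifies the
directional derivatives that are compatible with equality. We then show that nothing is missed once one variable is
added. On any ball, $F$ has a jointly convex smoothing $\Phi(x, t)$ such that
\[
  \partial F(x) = \limsup_{y \to x, \: t \downarrow 0} \Phi'_x(y, t)
\]
at all points $x$ simultaneously, with no convex hull on the right-hand side (Theorem~\ref{thrm:Extension}). Lastly, we
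prove that the worst-case cost of a smooth approximation with a prescribed subgradient is exponential in a power of the
inverse accuracy (Proposition~\ref{prp:Upper} and Theorem~\ref{thrm:Lower}).

The closest results on prescribing Clarke subdifferentials that we know concern Lipschitz maps. Bartl and Fabian
\cite{BartlFabian} proved that every nonempty compact convex set of matrices is the generalised Jacobian of such a map
(see also \cite{DaniilidisDevilleTapia}); no convexity of the map is required there. Real-valued convex functions are
usually modified by means of maxima and infimal convolutions \cite{Azagra,BurkeHoheisel}. Neither operation is available
to us, because two symmetric matrices have a least upper bound only if they are comparable \cite{Kadison}. We use instead
a logarithmic cut-off, a standard device that is employed, for instance, in the local flexibility theorem of B\"ar and
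Hanke \cite{BarHanke}. For second-order conditions such as strong convexity, that theorem deals with $C^2$ maps and keeps
the first derivative fixed. Our main observation is that a suitable cut-off, corrected by a small multiple of the
identity matrix, joins a nonsmooth convex function to \emph{any} of its affine supports without destroying convexity.

Section~\ref{sect:Prelim} fixes the notation and records the known facts that we need. The basic construction is carried
out in Section~\ref{sect:Construction}. It is applied to the Clarke subdifferential in Section~\ref{sect:Clarke} and to
smooth approximations in Section~\ref{sect:Smooth}. Quantitative estimates are the subject of Section~\ref{sect:Cost}.

\section{Preliminaries}
\label{sect:Prelim}

We write $\Sl$ for the space of real symmetric $\ell \times \ell$ matrices, $I$ for the identity matrix, and
$A \preceq B$ if $B - A$ is positive semidefinite. Vectors carry the Euclidean norm and matrices the spectral norm. The
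closed ball is denoted by $B(x, r)$, and ``smooth'' means $C^{\infty}$. A tuple
$V = (V^{(1)}, \ldots, V^{(d)}) \in (\Sl)^d$ is identified with the linear map $Vh = \sum_i h^{(i)} V^{(i)}$ from $\R^d$ to
$\Sl$ and is given the operator norm. We fix a smooth even probability density $\kappa$ supported in $B(0, 1)$. The
\emph{mollification} of $G$ with radius $\eta$ is the function $y \mapsto \int G(y + \eta \xi) \kappa(\xi) \, d\xi$.

Let $D \subseteq \R^d$ be open and convex. A function $F \colon D \to \Sl$ is convex in the order $\preceq$ precisely when
all functions $F_z(\cdot) = \langle z, F(\cdot) z \rangle$, $z \in \R^{\ell}$, are convex. By polarisation, its entries
are then differences of convex functions. Hence $F$ is Lipschitz on compact sets, has directional derivatives $F'(x; h)$,
and is Fr\'echet differentiable on a set $\Omega_F$ of full measure in $D$. The two subdifferentials are
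\begin{align*}
  \partial F(x) &= \big\{ V \in (\Sl)^d \bigm| F(y) - F(x) \succeq V(y - x) \enspace \forall y \in D \big\},
  \\
  \partial_{Cl} F(x) &= \co \big\{ \lim F'(y_n) \bigm| y_n \in \Omega_F, \: y_n \to x \big\}.
\end{align*}
The following facts are known \cite{Dolgopolik,LucTanTinh}. We include the short argument.

\begin{proposition} \label{prp:Known}
Let $F \colon D \to \Sl$ be convex and $x \in D$. Then both subdifferentials are compact and convex,
\eqref{eq:Inclusion} holds, and
\begin{equation} \label{eq:DirDer}
  \partial F(x) = \big\{ V \bigm| V h \preceq F'(x; h) \enspace \forall h \in \R^d \big\}.
\end{equation}
In particular, $\partial F(x) = \{ F'(x) \}$ if $x \in \Omega_F$, and $\| V \| \le L$ for all $V \in \partial F(x)$ if $F$ is
$L$-Lipschitz near $x$.
\end{proposition}

\begin{proof}
Equality \eqref{eq:DirDer} follows from the monotonicity of the difference quotients of each $F_z$. Applying it to $\pm h$
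gives the last two claims, as well as the compactness and convexity of $\partial F(x)$. The limits of derivatives form a
nonempty compact set, since $F'$ is locally bounded and $\Omega_F$ is dense. They belong to $\partial F(x)$, as one sees by
passing to the limit in $F(y) - F(y_n) \succeq F'(y_n)(y - y_n)$.
\end{proof}

Convexity will be verified pointwise. For $\mu \ge 0$ we say that $G \colon D \to \Sl$ is \emph{$\mu$-supported at $y$} if
for every unit vector $z$ there is a $C^2$ function $\phi$, defined near $y$, such that
\[
  \phi \le G_z, \quad \phi(y) = G_z(y), \quad \nabla^2 \phi(y) \succeq - \mu I.
\]
A convex function is $0$-supported at every point. The next lemma is a form of the classical second derivative test.

\begin{lemma} \label{lem:Test}
Let $G \colon D \to \Sl$ be continuous, $q \in C^2(D)$ be convex, and $m(y)$ be the least eigenvalue of $\nabla^2 q(y)$. If
$G$ is $m(y)$-supported at every $y \in D$, then $G + q I$ is convex.
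\end{lemma}

\begin{proof}
Suppose that $G_z + q$ is not convex for some unit vector $z$. Restricting it to a suitable segment and subtracting an
affine function, we obtain a continuous $g \colon [0, 1] \to \R$ with $g(0) = g(1) = 0 < \max g$. For small $\tau > 0$ the
function $g(t) - \tau t (1 - t)$ attains its maximum at some $t_0 \in (0, 1)$. By assumption, near $t_0$ there is a $C^2$
function $\phi \le g$ with $\phi(t_0) = g(t_0)$ and $\phi''(t_0) \ge 0$. Then $\phi(t) - \tau t(1 - t)$ has a local maximum
at $t_0$, although its second derivative there is at least $2 \tau$. This is impossible.
\end{proof}

\section{Convex functions with prescribed derivatives}
\label{sect:Construction}

We begin with the cut-off. Its essential feature is that the same functions $s$ and $\psi$ work for all $p$ in
property (d), which allows us to treat all functions $F_z$ at once.

\begin{lemma} \label{lem:CutOff}
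For every $\gamma \in (0, 1)$ there are smooth functions $s, \psi \colon [0, \infty) \to \R$ such that:
\begin{enumerate}
\item[(a)] $s = \psi = 0$ on $[0, \exp(-1/\gamma^2)]$;
\item[(b)] $0 \le s(r) \le 1$, $0 \le r s'(r) \le \gamma^2$, and $0 \le \psi'(r) \le 2 \gamma$ for all $r$;
\item[(c)] for some $c \in (0, \gamma^2]$ one has $s(r) = 1 - c/r$ and $\psi'(r) = \gamma (2 - c/r)$ for $r \ge 1$;
\item[(d)] if $y \in \R^d$ and $p \colon \R^d \to \R$ is affine, with $\| \nabla p \| \le 1$ and $p(0) \le 0 \le p(y)$, then
the Hessian of $s(\| \cdot \|) p(\cdot) + \psi(\| \cdot \|)$ at $y$ is positive semidefinite.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a = \exp(1 - 1/\gamma^2) < 1$ and define the continuous function
\[
  s_0(r) = \begin{cases}
    0, & r \le a, \\
    \gamma^2 \ln(r/a), & a \le r \le 1, \\
    1 - \gamma^2 / r, & r \ge 1.
  \end{cases}
\]
Then $0 \le r s_0'(r) \le \gamma^2$ for $r \ne a, 1$. On the three intervals the derivative of $r s_0(r)$ equals $0$,
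$s_0(r) + \gamma^2$, and $1$. It is nondecreasing, so $r s_0(r)$ is convex.

Let $\omega$ be a smooth probability density supported in $[1, 2]$. Let $\chi$ be a smooth nondecreasing function equal to
$0$ on $[0, a/e]$ and to $1$ on $[a/2, \infty)$. Set
\[
  s(r) = \int s_0(\lambda r) \omega(\lambda) \, d\lambda, \qquad
  \psi(r) = \gamma \int_0^r \big( \chi(t) + s(t) \big) \, dt.
\]
The function $s$ vanishes on $[0, a/2]$, and the substitution $t = \lambda r$ shows that it is smooth. Properties
(a)--(c) follow directly. The function $r s(r)$ is convex, being an average of convex functions, and $\chi = 1$ wherever
$s' > 0$. Together with (b) this gives, for $r > 0$,
\begin{equation} \label{eq:ThreeIneq}
  s'' + \frac{2 s'}{r} \ge 0, \qquad \psi'' \ge \gamma s', \qquad \frac{\psi'}{r} \ge \frac{s'}{\gamma}.
\end{equation}

Property (d) is trivial for $y = 0$. Let $r = \| y \| > 0$ and $\nu = y/r$. The second derivative of the function in (d) at
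$y$ in the direction $\alpha \nu + w$, where $w \perp \nu$, equals
\[
  \alpha^2 \big( s'' p(y) + 2 s' \langle \nabla p, \nu \rangle \big) + \frac{s' p(y)}{r} \| w \|^2
  + 2 s' \alpha \langle \nabla p, w \rangle + \psi'' \alpha^2 + \frac{\psi'}{r} \| w \|^2.
\]
Since $\langle \nabla p, \nu \rangle = (p(y) - p(0))/r \ge p(y)/r \ge 0$, the first two terms are nonnegative by
\eqref{eq:ThreeIneq}. Again by \eqref{eq:ThreeIneq}, the sum of the other three is at least
$s' ( \gamma \alpha^2 - 2 |\alpha| \| w \| + \gamma^{-1} \| w \|^2 ) \ge 0$.
\end{proof}

Now we can insert a small piece of any affine support into a convex function, with an arbitrarily small loss of
convexity.

\begin{lemma} \label{lem:Insertion}
Let $F \colon D \to \Sl$ be convex and $L$-Lipschitz on a neighbourhood of $B(x, 2b) \subset D$, where $L, b > 0$. Let
$V \in \partial F(x)$ and $A(y) = F(x) + V(y - x)$. Then for every $\mu > 0$ there is a locally Lipschitz function
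$G \colon D \to \Sl$ such that:
\begin{enumerate}
\item[(a)] $G = A$ near $x$, $G = F$ outside $B(x, 2b)$, and $\| G - F \| \le 4 L b$ on $D$;
\item[(b)] at every $y \in \Omega_F$ the derivative $G'(y)$ exists and lies within distance $\mu$ of the segment
$\co\{ V, F'(y) \}$;
\item[(c)] $G$ is $\mu$-supported at every point of $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth function $\theta \colon [0, \infty) \to [0, 1]$ equal to $1$ on $[0, 1]$ and to $0$ on $[2, \infty)$. Below, $C$
denotes constants that depend only on $\theta$. For $\gamma \in (0, 1/2]$ take $s$ and $\psi$ from Lemma~\ref{lem:CutOff}
and put
\[
  \sigma(y) = 1 - \theta(\| y \|) \big( 1 - s(\| y \|) \big), \qquad \varphi(y) = \theta(\| y \|) \psi(\| y \|).
\]
By parts (a)--(c) of that lemma,
\[
  0 \le \sigma \le 1, \quad 0 \le \varphi \le 4 \gamma, \quad
  \| y \| \| \nabla \sigma(y) \| + \| \nabla \varphi(y) \| \le C \gamma.
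\]
Moreover, for $1 \le \| y \| \le 2$ the first and second derivatives of $\sigma$ and $\varphi$ are bounded in norm by
$C \gamma$.

The function $P(y) = (F - A)(x + b y) / (2 L b)$ is convex and $1$-Lipschitz near $B(0, 2)$, and it satisfies
$P \succeq 0$ and $P(0) = 0$. Define
\begin{equation} \label{eq:Insertion}
  Q = \sigma P + \varphi I, \qquad G(x + b y) = A(x + b y) + 2 L b \, Q(y).
\end{equation}
Then $Q = 0$ near the origin, $Q = P$ outside $B(0, 2)$, and $-2 I \preceq Q - P \preceq 2 I$. This proves (a). Wherever $P$
is differentiable, $\| Q' - \sigma P' \| \le C \gamma$. Hence at the corresponding point $G'$ is within $2 L C \gamma$ of
$(1 - \sigma) V + \sigma F'$.

Let $\| y \| \le 2$ and $\| z \| = 1$, and choose an affine function $p \le P_z$ with $p(y) = P_z(y)$. Then
$\| \nabla p \| \le 1$ and $p(0) \le 0 \le p(y) \le 2$. Since $\sigma \ge 0$, the smooth function
$\phi = \sigma p + \varphi$ satisfies $\phi \le Q_z$ and $\phi(y) = Q_z(y)$. If $\| y \| < 1$, then
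$\nabla^2 \phi(y) \succeq 0$ by Lemma~\ref{lem:CutOff}(d). If $1 \le \| y \| \le 2$, then
$\| \nabla^2 \phi(y) \| \le C \gamma$. Outside $B(0, 2)$ the function $Q$ coincides with the convex function $P$. Thus $Q$
is $C \gamma$-supported, and $G$ is $(2 L C \gamma / b)$-supported, at every point. Properties (b) and (c) follow for
sufficiently small $\gamma$.
\end{proof}

The next theorem prescribes infinitely many derivatives at once. Its smoothing step, a mollification with variable
radius, is classical; see \cite{GreeneWu,CzarneckiRifford} for fine approximation of strongly convex and of Lipschitz
real-valued functions.

\begin{theorem} \label{thrm:Interpolation}
Let $F \colon D \to \Sl$ be convex and Lipschitz. Let $q \colon D \to \R$ be smooth and convex, with positive definite
Hessian on an open set $U \subseteq D$. Suppose that $x_n \in U$ are distinct points with no accumulation point in $U$, and
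that $V_n \in \partial F(x_n)$. Let $J$ be a closed convex set containing all $V_n$ and all $F'(y)$,
$y \in U \cap \Omega_F$. Then for every continuous $\eps \colon U \to (0, \infty)$ there is $G \colon D \to \Sl$ such that:
\begin{enumerate}
\item[(a)] $G + q I$ is convex, $G$ is smooth on $U$, and $G = F$ on $D \setminus U$;
\item[(b)] $G'(x_n) = V_n$ for all $n$;
\item[(c)] $\| G(y) - F(y) \| \le \eps(y)$ and $\dist(G'(y), J) \le \eps(y)$ for all $y \in U$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L > 0$ be a Lipschitz constant of $F$, let $m(y)$ be the least eigenvalue of $\nabla^2 q(y)$, and put
$\rho(y) = \min\{ 1, \dist(y, \R^d \setminus U) \}$. Decreasing $\eps$, we may assume that $\eps \le \min\{ m, \rho^3 \}$ on
$U$. Write $A_n(y) = F(x_n) + V_n(y - x_n)$.

\textit{Step 1: inserting the affine pieces.} Choose positive numbers $b_n \to 0$ so small that the balls
$B_n = B(x_n, 2 b_n)$ are pairwise disjoint, lie in $U$, and satisfy
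$4 L b_n \le \mu_n := \frac{1}{10} \min_{B_n} \eps$. These balls form a locally finite family in $U$. On each $B_n$ replace
$F$ with the function given by Lemma~\ref{lem:Insertion} for $V_n$ and $\mu_n$. The resulting function $G_0$ is locally
Lipschitz on $U$, equals $A_n$ near $x_n$, and is $\eps(y)/10$-supported at every $y \in U$. Furthermore,
\begin{equation} \label{eq:Gzero}
  \| G_0 - F \| \le \frac{\eps}{10} \text{ on } U, \qquad
  \dist(G_0', J) \le \frac{\eps}{10}, \enspace \| G_0' \| \le L + 1 \text{ on } U \cap \Omega_F.
\end{equation}
In particular, $G_0$ is $(L + 1)$-Lipschitz on every ball contained in $U$.

\textit{Step 2: choosing the radius.} There is a smooth function $\eta \colon U \to (0, \infty)$ such that, for all
$y \in U$ and all $n$,
\begin{gather*}
  \eta(y) \le \rho(y)/2, \qquad \eps \le 2 \eps(y) \text{ on } B(y, \eta(y)), \qquad
  G_0 = A_n \text{ on } B(x_n, 2 \eta(x_n)),
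  \\
  \max\big\{ \eta(y), \| \nabla \eta(y) \|, \| \nabla^2 \eta(y) \| \big\} \le \frac{\eps(y)}{10 (L + 1)}.
\end{gather*}
Indeed, on a compact subset of $U$ these conditions hold as soon as $\eta$ and its first two derivatives are smaller than
some positive constant. So one can take $\eta = \sum_j c_j \theta_j$, where $\{ \theta_j \}$ is a locally finite smooth
partition of unity on $U$ with compact supports and the numbers $c_j > 0$ are small enough.

\textit{Step 3: convexity.} Fix $\xi \in B(0, 1)$ and put $T(y) = y + \eta(y) \xi$. Let $G^{\xi} = G_0 \circ T$ on $U$ and
$G^{\xi} = F$ on $D \setminus U$. By \eqref{eq:Gzero},
\begin{equation} \label{eq:Gxi}
  \| G^{\xi} - F \| \le (L + 1) \eta + \eps/10 \le \eps \le \rho^3 \quad \text{on } U,
\end{equation}
so $G^{\xi}$ is continuous on $D$. We claim that it is $m(y)$-supported at every $y \in D$. Fix a unit vector $z$.

If $y \notin U$, take an affine function $p \le F_z$ with $p(y) = F_z(y)$. By \eqref{eq:Gxi}, the $C^2$ function
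$p - \| \cdot - y \|^3$ touches $G^{\xi}_z$ from below at $y$, and its Hessian at $y$ is zero.

If $y \in U$, there is a $C^2$ function $\phi$ that touches $(G_0)_z$ from below at $T(y)$ and satisfies
$\nabla^2 \phi(T(y)) \succeq - \frac{1}{5} \eps(y) I$. Necessarily $\| \nabla \phi(T(y)) \| \le L + 1$. The function
$\phi \circ T$ touches $G^{\xi}_z$ from below at $y$. As $\| T'(y) \| \le 1.1$, its Hessian at $y$ satisfies
\[
  (T')^{\top} \nabla^2 \phi \, T' + \langle \nabla \phi, \xi \rangle \nabla^2 \eta
  \succeq - \Big( \frac{1.21}{5} + \frac{1}{10} \Big) \eps(y) I \succeq - m(y) I.
\]
The claim is proved, and $G^{\xi} + q I$ is convex by Lemma~\ref{lem:Test}.

\textit{Step 4: averaging.} Define $G = \int G^{\xi} \kappa(\xi) \, d\xi$. Then $G + q I$ is convex, $G = F$ on
$D \setminus U$, and $\| G - F \| \le \eps$ on $U$. The formula
\[
  G(y) = \eta(y)^{-d} \int G_0(u) \, \kappa\Big( \frac{u - y}{\eta(y)} \Big) \, du
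\]
shows that $G$ is smooth on $U$. For $y$ near $x_n$ one has $G_0 = A_n$ on $B(y, \eta(y))$. Since $\kappa$ is even, it
follows that $G(y) = A_n(y)$, which gives (b). Finally, for fixed $y \in U$ the point $y + \eta(y) \xi$ lies in $\Omega_F$
for almost all $\xi$. By dominated convergence,
\[
  G'(y) h = \int G_0'(y + \eta(y) \xi) \big( h + \langle \nabla \eta(y), h \rangle \xi \big) \kappa(\xi) \, d\xi.
\]
As $J$ is convex, \eqref{eq:Gzero} yields $\dist(G'(y), J) \le \eps(y)/5 + (L + 1) \| \nabla \eta(y) \| \le \eps(y)$.
\end{proof}

\section{Describing subdifferentials: the Clarke subdifferential}
\label{sect:Clarke}

We are ready to list all relations between the two subdifferentials at a point. In the theorem below, the necessity of
(i) and (ii) is essentially known \cite{Dolgopolik,LucTanTinh}. The new assertion is that (iii) is the one and only
further restriction.

\begin{theorem} \label{thrm:Pairs}
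Let $d, \ell \ge 1$, $x \in \R^d$, and let $J, K \subset (\Sl)^d$ be nonempty compact convex sets. A convex function
$F \colon \R^d \to \Sl$ with
\[
  \partial_{Cl} F(x) = J, \qquad \partial F(x) = K
\]
exists if and only if the following conditions hold:
\begin{enumerate}
\item[(i)] for every $h \in \R^d$ the set $\{ V h \mid V \in J \}$ has a greatest element $H(h)$ in the L\"owner order;
\item[(ii)] $K = \{ V \in (\Sl)^d \mid V h \preceq H(h) \enspace \forall h \in \R^d \}$;
\item[(iii)] for every extreme point $V$ of $J$ there is $h \ne 0$ such that $V h = H(h)$.
\end{enumerate}
Every such $F$ satisfies $F'(x; \cdot) = H$, and $F$ can be chosen smooth on $\R^d \setminus \{ x \}$.
\end{theorem}

\begin{proof}
\textit{Necessity.} If $x \in \Omega_F$, then $J = K = \{ F'(x) \}$ and the conditions are obvious. Let
$x \notin \Omega_F$. Consider a sequence
\begin{equation} \label{eq:Sequence}
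  y_n = x + t_n h_n \in \Omega_F, \quad 0 < t_n \to 0, \quad h_n \to h \ne 0, \quad F'(y_n) \to V.
\end{equation}
Since $F'(y_n) \in \partial F(y_n)$, one has $F'(y_n) h_n \succeq (F(y_n) - F(x))/t_n$. The right-hand side tends to
$F'(x; h)$, because $F$ is locally Lipschitz. Hence $V h \succeq F'(x; h)$. On the other hand, $V \in J \subseteq K$, so
\eqref{eq:DirDer} gives $V h = F'(x; h)$.

A sequence \eqref{eq:Sequence} exists for each $h \ne 0$, as $\Omega_F$ is dense and $F'$ is locally bounded. Together with
\eqref{eq:DirDer} this proves (i) and (ii) with $H = F'(x; \cdot)$. By the definition of $J$, any extreme point $V$ of $J$
is a limit of derivatives $F'(y_n)$ with $y_n \to x$. Taking $t_n = \| y_n - x \|$ and passing to a subsequence, we arrive
at \eqref{eq:Sequence}. This proves (iii).

\textit{Sufficiency.} We may assume that $x = 0$. By (i), $H_z(h) = \max_{V \in J} \langle z, (V h) z \rangle$ for every
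$z$. Therefore $H$ is convex, positively homogeneous, and Lipschitz. If $V \in J$ and $V h = H(h)$, then
$V \in \partial H(t h)$ for all $t > 0$. In view of (i) and Proposition~\ref{prp:Known}, this implies that
\begin{equation} \label{eq:DerivInJ}
  H'(y) \in J \quad \forall y \in \Omega_H.
\end{equation}

Choose a sequence $\{ V_n \}$ of extreme points of $J$ that has every extreme point of $J$ as a subsequential limit. By
(iii) there are unit vectors $h_n$ with $V_n h_n = H(h_n)$. The points $x_n = 2^{-n} h_n$ are distinct, tend to zero, and
satisfy $V_n \in \partial H(x_n)$. Apply Theorem~\ref{thrm:Interpolation} to $H$ with
\[
  D = \R^d, \quad U = \R^d \setminus \{ 0 \}, \quad q(y) = \eps(y) = \| y \|^2,
\]
and put $F = G + q I$. This function is convex and smooth on $U$. Since $\| F(y) - H(y) \| \le 2 \| y \|^2$, one has
$F'(0; \cdot) = H$. Hence $\partial F(0) = K$ by \eqref{eq:DirDer} and (ii).

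Next, $F'(x_n) - V_n \to 0$. Thus $\partial_{Cl} F(0)$ contains all extreme points of $J$ and therefore contains $J$. If
$0 \in \Omega_F$, then $\partial_{Cl} F(0)$ is a singleton and we are done. Otherwise, the opposite inclusion follows from
the estimate $\dist(F'(y), J) \le \| y \|^2 + 2 \| y \|$, $y \ne 0$.
\end{proof}

\begin{remark}
Conditions (i) and (ii) contain \eqref{eq:Inclusion}. For $d = 1$ one has $H(1) = F'_+(x)$ and $H(-1) = - F'_-(x)$, so
(ii) becomes the formula $\partial F(x) = \{ V \mid F'_-(x) \preceq V \preceq F'_+(x) \}$ of \cite[Thm.~4]{Dolgopolik}.
\end{remark}

By Theorem~\ref{thrm:Pairs}, the set $\partial F(x)$ and the function $F'(x; \cdot)$ determine each other. The next
result therefore gives the best bounds on $\partial_{Cl} F(x)$ that can be expressed in terms of $\partial F(x)$. For a
convex positively homogeneous function $H \colon \R^d \to \Sl$ put
\[
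  E_H = \big\{ V \in \partial H(0) \bigm| V h = H(h) \text{ for some } h \ne 0 \big\}.
\]

\begin{corollary} \label{crlr:Bounds}
Let $H \colon \R^d \to \Sl$ be convex and positively homogeneous. Every convex function $F \colon \R^d \to \Sl$ with
$F'(x; \cdot) = H$ satisfies
\[
  \partial_{Cl} H(0) \subseteq \partial_{Cl} F(x) \subseteq \co E_H \subseteq \partial H(0) = \partial F(x),
\]
and each of the first two inclusions is an equality for some such $F$. In particular, such a function with
$\partial_{Cl} F(x) = \partial F(x)$ exists if and only if all extreme points of $\partial H(0)$ belong to $E_H$.
\end{corollary}

\begin{proof}
The set $J = \partial_{Cl} F(x)$ satisfies (i) and hence \eqref{eq:DerivInJ}, which gives the first inclusion. The second
one follows from (iii), and the final equality from \eqref{eq:DirDer}. The lower bound is attained by $H(\cdot - x)$. The
set $E_H$ is compact, so $\co E_H$ is compact and its extreme points lie in $E_H$. Since $\co E_H$ lies between
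$\partial_{Cl} H(0)$ and $\partial H(0)$, it satisfies (i) with the given $H$. Thus Theorem~\ref{thrm:Pairs} applies to
the pair $(\co E_H, \partial H(0))$.
\end{proof}

The following examples show that the directional derivative sometimes determines the Clarke subdifferential and sometimes
leaves a great deal of freedom.

\begin{example}
Let $H(h) = \| h \| I$. If $V \in \partial H(0)$ and $V h = H(h)$ with $h \ne 0$, then
$V \in \partial H(h) = \{ H'(h) \}$. So the two bounds coincide, and every convex $F$ with $F'(x; \cdot) = H$ satisfies
\[
  \partial_{Cl} F(x) = \big\{ (v^{(1)} I, \ldots, v^{(d)} I) \bigm| \| v \| \le 1 \big\}.
\]
This set has dimension $d$, whereas $\partial F(x)$ is the whole unit ball of $(\Sl)^d$.
\end{example}

\begin{example}
Let $H(h) = \max\{ 0, h^{(1)}, \ldots, h^{(d)} \} I$ and $N = \ell (\ell + 1)/2$. We claim that a convex $F$ with
$F'(x; \cdot) = H$ and $\partial_{Cl} F(x) = \partial F(x)$ exists \emph{if and only if $d \ge N$}.

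With $h^{(0)} = 0$ and $V^{(0)} = I - \sum_{i = 1}^d V^{(i)}$ one has
\[
  H(h) - V h = \sum_{i = 0}^d \Big( \max_{0 \le j \le d} h^{(j)} - h^{(i)} \Big) V^{(i)}.
\]
This equals $V^{(i)}$ for $h = - e_i$ and $V^{(0)}$ for $h = (1, \ldots, 1)$. Hence $V \in \partial H(0)$ exactly when
$V^{(0)}, \ldots, V^{(d)}$ are positive semidefinite, and such a $V$ lies in $E_H$ exactly when one of these matrices is
zero. The rest of the argument is familiar from the study of extremal quantum measurements \cite{DAriano}.

Let $d \ge N$ and $V \in \partial H(0) \setminus E_H$. There is a nontrivial relation $\sum_{i = 0}^d c_i V^{(i)} = 0$. For
small $\tau > 0$ the matrices $(1 \pm \tau c_i) V^{(i)}$ define two distinct elements of $\partial H(0)$ with midpoint $V$.
So $V$ is not extreme.

Let $d < N$. If $d + 1 \le \ell$, take for $V^{(0)}, \ldots, V^{(d)}$ nonzero orthogonal projections with sum $I$. This
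point is extreme, since projections are extreme in $\{ X \mid 0 \preceq X \preceq I \}$. If $\ell < d + 1 \le N$, take
linearly independent positive semidefinite matrices $P_0, \ldots, P_d$ of rank one with positive definite sum $S$, and put
$V^{(i)} = S^{-1/2} P_i S^{-1/2}$. In a convex decomposition of $V$ the $i$-th components must be multiples of $V^{(i)}$,
and linear independence forces all multiples to be $1$. In both cases we have an extreme point outside $E_H$, and the
claim follows from Corollary~\ref{crlr:Bounds}.

Thus for $d \ge N$ the same directional derivative is compatible with a Clarke subdifferential of dimension $d$, namely
$\partial_{Cl} H(0)$, and with one of full dimension $d N$.
\end{example}

\section{Describing subdifferentials: smooth approximations}
\label{sect:Smooth}

The derivative of a mollification of $F$ is an average of nearby derivatives of $F$. In the limit, mollifications
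therefore produce only Clarke subgradients. General smooth convex approximations produce all subgradients. For $\ell = 1$
this is classical \cite{Attouch,BurkeHoheisel}.

\begin{theorem} \label{thrm:Approx}
Let $F \colon \R^d \to \Sl$ be convex, $x \in \R^d$, and $V \in (\Sl)^d$. The following statements are equivalent:
\begin{enumerate}
\item[(a)] $V \in \partial F(x)$;
\item[(b)] there are smooth convex functions $F_n \colon \R^d \to \Sl$, converging to $F$ uniformly on bounded sets, such
that $F_n(x) = F(x)$ and $F_n'(x) = V$ for all $n$;
\item[(c)] there are smooth convex functions $F_n \colon \R^d \to \Sl$, converging to $F$ uniformly on bounded sets, and
points $x_n \to x$ such that $F_n'(x_n) \to V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly, (b) implies (c). Passing to the limit in $F_n(y) - F_n(x_n) \succeq F_n'(x_n)(y - x_n)$ shows that (c) implies
(a).

Assume (a), and let $L > 0$ be a Lipschitz constant of $F$ on $B(x, 3)$. Take the function $G_n$ given by
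Lemma~\ref{lem:Insertion} for $b = \mu = 1/n$, and put $q_n = \| \cdot - x \|^2 / (2n)$. Then $\| G_n - F \| \le 4L/n$, and
$G_n + q_n I$ is convex by Lemma~\ref{lem:Test}. Choose $\eta_n \in (0, 1/n)$ such that $G_n$ is affine on
$B(x, 2 \eta_n)$, and let $\widetilde{G}_n$ be the mollification of $G_n$ with radius $\eta_n$. The function
$F_n = \widetilde{G}_n + q_n I$ differs by a constant from the mollification of $G_n + q_n I$, so it is smooth and convex.
These functions satisfy (b).
\end{proof}

A much stronger statement is true on bounded sets. A single family of approximations recovers all subgradients at all
points, and it can be chosen jointly convex in the point and the smoothing parameter. Below, $\limsup$ denotes the set of
all limits along sequences.

\begin{theorem} \label{thrm:Extension}
Let $F \colon \R^d \to \Sl$ be convex and $D = \{ x \in \R^d \mid \| x \| < R \}$, where $0 < R < \infty$. There is a convex
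function $\Phi \colon D \times \R \to \Sl$, smooth for $t \ne 0$, such that $\Phi(\cdot, 0) = F$ on $D$ and, for every
$x \in D$,
\begin{gather} \label{eq:Limsup}
  \partial F(x) = \limsup_{y \to x, \: t \downarrow 0} \Phi'_x(y, t),
  \\ \label{eq:Equality}
  \partial_{Cl} \Phi(x, 0) = \partial \Phi(x, 0) = \partial F(x) \times \{ 0 \}.
\end{gather}
In particular, $\partial_{Cl} \Phi = \partial \Phi$ at all points of $D \times \R$.
\end{theorem}

\begin{proof}
Put $g(x) = R^2 - \| x \|^2$ and $q(x, t) = t^2 / g(x)$. The second derivative of $q$ in a direction $(h, \tau)$ equals
\[
  \frac{2}{g} \Big( \tau - \frac{t \langle \nabla g, h \rangle}{g} \Big)^2 + \frac{2 t^2 \| h \|^2}{g^2}.
\]
Hence $q$ is convex on $D \times \R$, and its Hessian is positive definite on $U = D \times (\R \setminus \{ 0 \})$.

The set $\Gamma = \{ (x, V) \mid x \in D, \: V \in \partial F(x) \}$ is separable. So it contains a sequence $(x_n, V_n)$
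that has every point of $\Gamma$ as a subsequential limit. The function $(x, t) \mapsto F(x)$ is convex and Lipschitz on
$D \times \R$, and $(V_n, 0)$ is its subgradient at $(x_n, 1/n)$. These points are distinct and do not accumulate in $U$.
Apply Theorem~\ref{thrm:Interpolation} with $\eps(x, t) = t^2$ and $J = (\Sl)^{d + 1}$, and put $\Phi = G + q I$.

Since $\| \Phi(y, t) - F(y) \| \le t^2 (1 + 1/g(y))$, the derivative of $\Phi$ at $(x, 0)$ in a direction $(h, \tau)$ is
$F'(x; h)$. By \eqref{eq:DirDer}, this gives the second equality in \eqref{eq:Equality}.

Let $(x, V) \in \Gamma$. Along a subsequence for which $(x_n, V_n) \to (x, V)$ one has $\nabla q(x_n, 1/n) \to 0$, and
therefore $\Phi'(x_n, 1/n) \to (V, 0)$. Together with \eqref{eq:Inclusion} this proves the first equality in
\eqref{eq:Equality}, as well as the inclusion ``$\subseteq$'' in \eqref{eq:Limsup}. The opposite inclusion follows by
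passing to the limit in $\Phi(u, t) - \Phi(y, t) \succeq \Phi'_x(y, t)(u - y)$, $u \in D$, and using \eqref{eq:DirDer}.
\end{proof}

The ball cannot be replaced with the whole space in this theorem; see Corollary~\ref{crlr:NoGlobal} below.

\begin{remark}
Theorems~\ref{thrm:Interpolation}--\ref{thrm:Extension} hold, with the same proofs, for maps into any finite-dimensional
space ordered by a closed pointed convex cone with an interior point $e$. One replaces $I \in \Sl$ with $e$, the functions
$F_z$, $\| z \| = 1$, with $\lambda \circ F$, where $\lambda$ runs over the positive linear functionals with
$\lambda(e) = 1$, and the spectral norm with $\max_{\lambda} |\lambda(\cdot)|$.
\end{remark}

\section{The cost of smoothing}
\label{sect:Cost}

We finally ask how regular the approximations in Theorem~\ref{thrm:Approx} can be. Let $F$ be convex and $1$-Lipschitz,
$V \in \partial F(0)$, and $A(y) = F(0) + V y$. If $\ell = 1$, one can mollify $\max\{ F - \eps/2, A \}$ with radius
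$\eps/8$. The result is within $\eps$ of $F$ on all of $\R^d$, and its derivative equals $V$ at zero and is
$O(1/\eps)$-Lipschitz. For matrices our construction gives an exponential bound.

\begin{proposition} \label{prp:Upper}
Let $F \colon \R^d \to \Sl$ be convex and $1$-Lipschitz, $V \in \partial F(0)$, and $\eps \in (0, 1]$. There is a smooth
convex function $G \colon \R^d \to \Sl$ such that $G'(0) = V$, $\| G - F \| \le \eps$ on $B(0, 1)$, and $G'$ is Lipschitz
with constant $C_d \exp(37/\eps^2)$, where $C_d$ depends only on $d$.
\end{proposition}

\begin{proof}
Use \eqref{eq:Insertion} with $L = 1$, $b = \gamma = \eps/6$, and $\theta \equiv 1$, that is, put
\[
  G_0(y) = A(y) + s(\| y \| / \gamma) \big( F(y) - A(y) \big) + 2 \gamma \psi(\| y \| / \gamma) I.
\]
As in the proof of Lemma~\ref{lem:Insertion}, Lemma~\ref{lem:CutOff}(d) shows that $G_0$ is $0$-supported, now at every
point. Hence it is convex. Parts (a)--(c) of Lemma~\ref{lem:CutOff} give $r (1 - s(r)) \le 1$ and $\psi(r) \le 2 \gamma r$,
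so $-2 \gamma I \preceq G_0 - F \preceq 4 \gamma I$ on $B(0, 1)$. They also show that $G_0$ is Lipschitz with constant
$1 + 2 \gamma^2 + 4 \gamma \le 2$, and that $G_0 = A$ on $B(0, 2 \eta)$ for $\eta = \frac{1}{2} \gamma \exp(-1/\gamma^2)$.

Let $G$ be the mollification of $G_0$ with radius $\eta$. Then $G'(0) = V$ and $\| G - G_0 \| \le 2 \eta \le \gamma$. The
Lipschitz constant of $G'$ is at most $2 \eta^{-1} \int \| \nabla \kappa \|$, and $\eta^{-1} \le 12 \exp(37/\eps^2)$.
\end{proof}

We now show that exponential growth cannot be avoided. For the rest of the section $d = \ell = 3$, coordinates are written
as subscripts, and $e_1, e_2, e_3$ is the canonical basis. Put $g(x) = |x_1 - x_2| + |x_2 - x_3| + |x_3 - x_1|$ and
\begin{align*}
  H(x) &= \begin{pmatrix} |x_1| + |x_3| & |x_3| & 0 \\ |x_3| & |x_2| + |x_3| & 0 \\ 0 & 0 & g(x) \end{pmatrix},
  \\
  V x &= \begin{pmatrix} 0 & 0 & x_1 - x_3 \\ 0 & 0 & x_2 - x_3 \\ x_1 - x_3 & x_2 - x_3 & 0 \end{pmatrix}.
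\end{align*}
With $\zeta = (z_1, z_2, - z_1 - z_2)$ one has
\begin{equation} \label{eq:Hz}
  H_z(x) = \sum_{i = 1}^3 |x_i| \zeta_i^2 + g(x) z_3^2, \qquad
  \langle z, (V x) z \rangle = 2 z_3 \sum_{i = 1}^3 x_i \zeta_i.
\end{equation}
Thus $H$ is convex, even, and positively homogeneous.

Moreover, $V \in \partial H(0)$. Indeed, let $a$ be the point of $[\min_i x_i, \max_i x_i]$ nearest to zero. Then
$|x_i - a| \le |x_i|$ and $\sum_i |x_i - a| \le 2 (\max_i x_i - \min_i x_i) = g(x)$. Since $\sum_i \zeta_i = 0$, the
Cauchy--Schwarz inequality gives
\[
  \Big( \sum_i x_i \zeta_i \Big)^2 = \Big( \sum_i (x_i - a) \zeta_i \Big)^2 \le g(x) \sum_i |x_i| \zeta_i^2.
\]
By \eqref{eq:Hz}, it follows that $V x \preceq H(x)$.

The entry $(1, 3)$ has slope $0$ along $e_1$ for $H$ and slope $1$ for $V$. The next lemma says that for a convex
approximation of $H$ this slope changes very little from one dyadic scale to the next. The dyadic argument is in the
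spirit of Hyers \cite{Hyers} and of John's estimate of rotation in terms of strain \cite{John}.

\begin{lemma} \label{lem:Drift}
There is an absolute constant $C > 0$ with the following property. Let $G \colon \R^3 \to \mathbb{S}^3$ be convex and
differentiable, and let $\| G - H \| \le \eps$ on $B(0, 1)$, where $0 < \eps \le 1$. Then for all $y \in B(0, 1/4)$, all
integers $n \ge 0$, and $t_n = 2^{-n}/10$ one has
\[
  \big| G_{13}(y + t_n e_1) - G_{13}(y) \big| \le C (n + 1) \sqrt{\eps} \, t_n.
\]
\end{lemma}

\begin{proof}
Let $\| x \| \le 1/2$ and $\| h \| = 1$. The convexity of $G$ and the subadditivity of $H$ give
\[
  G'(x) h \preceq 2 \big( G(x + h/2) - G(x) \big) \preceq H(h) + 4 \eps I =: P.
\]
Since $H$ is even, also $- G'(x) h \preceq P$. Thus $\| P^{-1/2} (G'(x) h) P^{-1/2} \| \le 1$, that is,
\[
  \langle z, (G'(x) h) w \rangle^2 \le \big( H_z(h) + 4 \eps \| z \|^2 \big) \big( H_w(h) + 4 \eps \| w \|^2 \big)
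  \quad \forall z, w \in \R^3.
\]
By \eqref{eq:Hz}, $H_z(h) = 0$ when $(h, z)$ is one of the pairs
\[
  (e_2, e_1), \quad (e_1, e_2), \quad (e_3, e_1 - e_2), \quad \big( (1, 1, 1)/\sqrt{3}, e_3 \big).
\]
Take $w = e_3$ for the first three pairs and $w = e_1 - e_2$ for the last one. We find that $\partial_2 G_{13}$,
$\partial_1 G_{23}$, $\partial_3 (G_{13} - G_{23})$, and $(\partial_1 + \partial_2 + \partial_3)(G_{13} - G_{23})$ are
$O(\sqrt{\eps})$ on $B(0, 1/2)$, where $\partial_i$ are the partial derivatives and the implied constants are absolute.
Consequently, $(\partial_1 + \partial_2)(G_{13} - G_{23})$ is also $O(\sqrt{\eps})$.

Put $u(\alpha, \beta) = G_{13}(y + \alpha e_1 + \beta e_2) - G_{13}(y)$, and define $v$ in the same way from $G_{23}$. Let
$0 < t \le 1/10$, and write $\approx$ for equality up to $O(t \sqrt{\eps})$. All points used below correspond to points of
$B(0, 1/2)$, as $\sqrt{5}/10 < 1/4$. By the mean value theorem,
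\begin{gather*}
  v(2t, t) \approx v(t, t) \approx u(t, t) \approx u(t, 0),
  \\
  (u - v)(2t, t) \approx (u - v)(t, 0) \approx u(t, 0).
\end{gather*}
Adding these relations we obtain $u(2t, 0) \approx u(2t, t) \approx 2 u(t, 0)$. Hence consecutive terms of the sequence
$u(t_n, 0)/t_n$ differ by $O(\sqrt{\eps})$. Since $H_{13} = 0$, its initial term is at most $20 \eps$ in absolute value.
\end{proof}

\begin{theorem} \label{thrm:Lower}
There are absolute constants $c, \eps_0 > 0$ such that the following holds for every convex differentiable function
$G \colon \R^3 \to \mathbb{S}^3$.
\begin{enumerate}
\item[(a)] Suppose that $0 < \eps \le \eps_0$, $\| G - H \| \le \eps$ on $B(0, 1)$, and $\| G'(y) - V \| \le 1/2$ for some
$y \in B(0, 1/4)$. Then every Lipschitz constant $\Lambda$ of $G'$ on $B(0, 1)$ satisfies
$\Lambda \ge \exp(c / \sqrt{\eps})$.
\item[(b)] If $G - H$ is bounded on $\R^3$, then $\| G'(y) - V \| \ge 1$ for all $y \in \R^3$.
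\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $(V e_1)_{13} = 1$, one has $\partial_1 G_{13}(y) \ge 1/2$. By Lemma~\ref{lem:Drift},
\[
  \frac{1}{2} - \Lambda t_n \le \frac{G_{13}(y + t_n e_1) - G_{13}(y)}{t_n} \le C (n + 1) \sqrt{\eps}.
\]
For small $\eps$ take $n = \lfloor 1/(4 C \sqrt{\eps}) \rfloor - 1$. Then $\Lambda \ge 1/(4 t_n) \ge 2^{n + 1}$, which proves
the claim.

(b) Let $\| G - H \| \le M$ with $M > 0$. Fix $y \in \R^3$ and $\tau > 0$, and put $R = \tau / t_n$. The convex function
$G(R \, \cdot)/R$ is within $M/R$ of $H$. For large $n$ we can apply Lemma~\ref{lem:Drift} to it at the point $y/R$, which
gives
\[
  \big| G_{13}(y + \tau e_1) - G_{13}(y) \big| \le C (n + 1) \sqrt{M \tau t_n}.
\]
The right-hand side tends to zero as $n \to \infty$. Hence $\partial_1 G_{13}(y) = 0$, whereas $(V e_1)_{13} = 1$.
\end{proof}

\begin{corollary} \label{crlr:NoGlobal}
For $F = H$ the conclusion of Theorem~\ref{thrm:Extension} fails with $D = \R^3$.
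\end{corollary}

\begin{proof}
Let $\Phi$ be convex on $\R^3 \times \R$ and smooth for $t \ne 0$, with $\Phi(\cdot, 0) = H$. The convexity of $\Phi$ and the
homogeneity of $H$ give
\[
  H(x) - \Phi(0, -t) \preceq \Phi(x, t) \preceq H(x) + \tfrac{1}{2} \Phi(0, 2t).
\]
So $\Phi(\cdot, t) - H$ is bounded for each $t$. By Theorem~\ref{thrm:Lower}(b), the subgradient $V \in \partial H(0)$ does
not belong to the right-hand side of \eqref{eq:Limsup}.
\end{proof}

\begin{remark}
After $H$ is rescaled, Proposition~\ref{prp:Upper} and Theorem~\ref{thrm:Lower} show that for $d = \ell = 3$ the logarithm
of the worst-case Lipschitz constant lies between constant multiples of $\eps^{-1/2}$ and $\eps^{-2}$. We do not know the
optimal power.
\end{remark}

\end{document}
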